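# Finite Dominating Sets for Multifacility Location Problems: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** With rectilinear distances, one fixed grid contains an optimal solution of the multifacility Weber problem, however many new facilities there are and however they interact. We determine how much of this survives for an arbitrary gauge $\gamma$ on $\mathbb R^d$. The problems considered are unconstrained, all distances are measured by $\gamma$, and the cost is a nondecreasing quasiconcave function of the distances.

The answer is a threshold $\Lambda(\gamma)$, which for a norm is the absolute projection constant of the dual space. For fixed $\gamma$ and $\rho>\Lambda(\gamma)$, any $N$ existing facilities admit $O(N)$ candidate sites that dominate, up to a factor $\rho$ in the distances, all placements of any number $M$ of new facilities. For $1\le\rho<\Lambda(\gamma)$ there are existing facilities for which no finite set does so. In the plane there are then Weber problems whose $\rho$-optimal solutions all occupy $\Omega(M)$ different sites. For every fixed $\rho>1$, a number of sites polynomial in $N$ and $M$ suffices.

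The threshold is $4/\pi$ in the Euclidean plane and at most $4/3$ for planar norms. It equals $1$ exactly for direct sums of one-dimensional gauges.

**Key words:** Continuous Location, Multifacility Problems, Gauges, Finite Dominating Sets, Approximation, Projection Constants

## 1. Introduction

A finite dominating set (FDS) turns a continuous location problem into a discrete one. This is most useful for nonconvex problems, where local optimality conditions do not identify a solution. For one new facility and polyhedral gauges, an FDS is formed by the vertices of an arrangement of rays [7]. Carrizosa, Hamacher, Klein and Nickel [4] extended this to a large class of nonconvex planar models. By approximating general gauges with polyhedral ones, they also obtained candidate sets of polynomial size for any fixed accuracy. Shenmaier [15] showed that, for a norm in fixed dimension, $O(N)$ candidates reproduce the distances from any point to $N$ existing facilities within a fixed factor $1+\varepsilon$.

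These results concern distances between new and existing facilities. In layout, hub location and network design, the new facilities also interact with each other. The model result for such problems is that, with rectilinear distances, the grid through the existing facilities is still an FDS [10, 11]. This grid depends neither on the weights nor on the number $M$ of new facilities. For other polyhedral gauges in the plane, Maier, Ullmert and Hamacher [13] obtained an FDS when the interactions form a tree.

The closest negative result that we know concerns the related 0-extension problem. Chen and Tan [6] found a six-point metric whose tight span cannot be discretized, independently of the size of the instance, with a loss smaller than $1+10^{-18}$. They also showed that five-point metrics cause no loss.

Our goal is to find the exact loss for every gauge. Write the identity matrix as a finite sum of matrices $T_i$ of rank one, and call this a *splitting*. Define

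$$\Lambda(\gamma):=\inf\Big\{\rho:\ \text{some splitting satisfies }\sum_i\gamma(T_iz)\le\rho\,\gamma(z)\text{ for all }z\Big\}.\tag{1.1}$$

We prove that every factor above $\Lambda(\gamma)$ is achieved by $O(N)$ sites, whatever $M$ is. In the worst case, no factor below $\Lambda(\gamma)$ is achieved by any finite set. In the plane the change is as abrupt as it can be: below the threshold, the number of occupied sites must be proportional to $M$. Thus, for Euclidean distances, refining the candidate set without regard to $M$ cannot reduce the worst-case error below $4/\pi-1\approx27\%$.

Section 2 describes the model. Section 3 states the main theorem and its consequences. The dominating sets are constructed in Section 4. Section 5 constructs the hard instances, and Section 6 proves the estimate on which their analysis rests. We close with some open questions.

## 2. The multifacility model – formulation and examples

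Let $d\ge2$, and let $\gamma(z)=\inf\{\lambda>0:z\in\lambda B\}$ be the gauge of a compact convex set $B\subset\mathbb R^d$ with the origin in its interior. Symmetry is not assumed. We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. The letters $c$ and $C$ denote positive constants that may change from line to line.

A set $A$ of $N\ge1$ existing facilities is given, and new facilities $x=(x_1,\dots,x_M)$ are to be placed anywhere in $\mathbb R^d$. Let $p_1,\dots,p_{N+M}$ list all the facilities. Let $g(x)$ be the vector of the distances $\gamma(p_i-p_j)$, taken over the ordered pairs that contain a new facility. The problem is

$$\min_x F(x):=\Phi(g(x)),\tag{2.2}$$

where the function $\Phi$ on the nonnegative orthant is

1. componentwise nondecreasing, and
2. quasiconcave.

These assumptions on the cost come from [4]. Unlike [4], we use one gauge and have neither a feasible region nor repulsion terms.

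The *multifacility Weber problem* is the linear case

$$F(x)=\sum_{i,j}w_{ij}\,\gamma(p_i-p_j),\qquad w_{ij}\ge0.\tag{2.3}$$

Minima of such linear functions of the distances are concave. The model therefore contains *location-allocation*, *hub location* and *Steiner network* problems, in which the allocation, routing or topology is optimized too. Concave nondecreasing transportation costs are also covered.

Let $\rho\ge1$. A finite set $D$ is *$\rho$-dominating* for $A$ and $M$ if, for every $\Phi$ as above and every $x$, there is $y\in D^M$ with

$$\Phi(g(y))\le\Phi(\rho\,g(x)).$$

If $\Phi$ is concave and $\Phi(0)\ge0$, the right-hand side is at most $\rho F(x)$. Then $D^M$ contains a *$\rho$-optimal* solution, that is, one of cost at most $\rho\inf F$.

We will use the following sufficient condition. Suppose that for every set $P$ of at most $M$ points there is a random map $R:A\cup P\to D$ that fixes $A$ and satisfies

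$$\mathbb E\,\gamma(R(p)-R(p'))\le\rho\,\gamma(p-p')\qquad(p,p'\in A\cup P).\tag{2.4}$$

Then $D$ is $\rho$-dominating. Indeed, $y=(R(x_1),\dots,R(x_M))$ has finitely many outcomes. By quasiconcavity, one of them costs at most $\Phi(\mathbb E\,g(y))$, which is at most $\Phi(\rho\,g(x))$.

## 3. Threshold results

THEOREM 1. *Let $\gamma$ be a gauge on $\mathbb R^d$, and let $\rho\ge1$.*

1. *If $\rho>\Lambda(\gamma)$, there is $C=C(\gamma,\rho)$ such that every $A$ has a set of at most $CN$ points that is $\rho$-dominating for all $M$ simultaneously.*

2. *If $\rho<\Lambda(\gamma)$, there is a finite set $A$ with the following property. For each $\delta>0$ there is $c>0$ such that, for every $M$, some Weber problem (2.3) with $M$ new facilities has no $\rho$-optimal solution occupying fewer than*
$$c\,M^{(2-(d-2)\delta)/d}$$
*different sites. In the plane this bound is $cM$.*

3. *If $\rho>1$, there is $C=C(\gamma,\rho)$ such that, for every $A$ and $M$, there is a $\rho$-dominating set of at most $CNM^C$ points.*

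Part 2 applies even if the sites are chosen after the weights are known. In that form its order is optimal in the plane, since no solution occupies more than $M$ sites.

The theorem is proved in Sections 4–6. We first evaluate the threshold.

The *absolute projection constant* $\lambda(Y)$ of a finite-dimensional normed space $Y$ is the least $\lambda$ such that every Banach space containing $Y$ isometrically admits a projection onto $Y$ of norm at most $\lambda$. Equivalently, it is the infimum of $\|\alpha\|\|\beta\|$ over the factorizations $\mathrm{id}_Y=\beta\alpha$ through spaces $\ell_\infty^k$ [18].

COROLLARY 2. *If $\gamma$ is the norm of a space $X$, the threshold in Theorem 1 is $\lambda(X^*)$. In particular:*

1. *It is $4/\pi$ for the Euclidean plane and $3/2$ for Euclidean 3-space.*
2. *Its largest value over planar norms is $4/3$, attained by the regular hexagon.*
3. *It is at most $\sqrt d$ for every norm on $\mathbb R^d$.*

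*Proof.* Write $T_iz=\langle u_i,z\rangle v_i$ with $\gamma(v_i)=1$. Then $\sum_i\gamma(T_iz)=\sum_i|\langle u_i,z\rangle|$. A splitting with constant $\rho$ thus gives a factorization of $\mathrm{id}_X$ through $\ell_1^k$ with product of norms at most $\rho$. Conversely, such a factorization gives a splitting with constant $\rho$. Taking adjoints yields $\Lambda(\gamma)=\lambda(X^*)$.

The Euclidean and hexagonal values are classical [9, 18]. The planar maximum is the theorem of Chalmers and Lewicki [5]. The bound $\sqrt d$ is the Kadets–Snobar theorem [18]. □

For the Euclidean plane, nearly optimal splittings are $T_i=\frac2k v_iv_i^{\mathsf T}$, with $k$ equally spaced unit vectors $v_i$ and $k$ large. This averaging over directions is familiar; see [1] for another use in location theory.

For asymmetric gauges we need limits of splittings. Encode a splitting by the measure that gives mass $|T_i|$ to $T_i/|T_i|$. These measures live on the compact set of rank-one matrices of norm one. Any sequence of them with bounded masses has a weak limit point $\mu$, and $\int T\,d\mu=I$.

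COROLLARY 3. *The following are equivalent for a gauge $\gamma$.*

1. *Every $A$ has a finite set that is $1$-dominating for all $M$.*
2. *For every $A$ and $\varepsilon>0$, some finite set contains the sites of a $(1+\varepsilon)$-optimal solution of every Weber problem (2.3), for all $M$.*
3. *$\Lambda(\gamma)=1$.*
4. *In some basis $e_1,\dots,e_d$, we have $\gamma(\sum_kz_ke_k)=\sum_k\gamma(z_ke_k)$ for all $z$.*

*Proof.* Clearly 1 implies 2. Subadditivity gives $\Lambda\ge1$, so 2 implies 3 by Theorem 1.

Assume 3. The norm $\gamma(z)+\gamma(-z)$ then also has threshold 1. A real $d$-dimensional space with projection constant 1 is isometric to $\ell_\infty^d$ [14]. By Corollary 2 we may therefore choose coordinates in which $\gamma(z)+\gamma(-z)=\|z\|_1$.

Splittings whose constants tend to 1 have bounded masses. A limit point $\mu$ satisfies $\int\gamma(Tz)\,d\mu\le\gamma(z)$ for all $z$. Hence

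$$\int\|Te_k\|_1\,d\mu\le1=\int T_{kk}\,d\mu\qquad(k=1,\dots,d).$$

So $\mu$-almost every $T$ is diagonal with nonnegative entries, and is thus one of the matrices $e_ke_k^{\mathsf T}$. Each of these has mass 1, because $\int T\,d\mu=I$. It follows that $\sum_k\gamma(z_ke_k)\le\gamma(z)$, and subadditivity gives 4.

That 4 implies 1 is the classical grid argument. In each coordinate, project onto the interval spanned by the coordinates of $A$. Then round up or down to a coordinate of $A$, using one uniformly random threshold in each gap. This map is nondecreasing, and its mean is the projection. Hence (2.4) holds with $\rho=1$. □

Without symmetry there is no analogue of the bound $4/3$.

PROPOSITION 4. *For the planar gauges $\gamma_w(z)=|z|+\langle w,z\rangle$ with $|w|<1$, we have $\Lambda(\gamma_w)\to\infty$ as $|w|\to1$.*

*Proof.* Otherwise $\Lambda(\gamma_w)<\rho$ along a sequence $w\to-e$ with $|e|=1$. The corresponding splittings satisfy $\sum_i|T_iz|\le|z|+(\rho-1)\gamma_w(z)$, so their masses are bounded. A limit point $\mu$ satisfies

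$$|z|\le h(z):=\int|Tz|\,d\mu\le|z|+(\rho-1)(|z|-\langle e,z\rangle).$$

Thus $h(e)=1=\int\langle Te,e\rangle\,d\mu$, so $Te$ is almost always a multiple of $e$.

The two bounds also show that $h$ is differentiable at $e$. Hence so is its convex summand $h_0(z)=\int_{\{Te=0\}}|Tz|\,d\mu$. Since $h_0(e+z)=h_0(z)$ is a seminorm in $z$, this forces $h_0=0$. Almost every $T$ therefore has range $\mathbb Re$, contradicting $\int T\,d\mu=I$. □

## 4. Finding dominating sets by random rounding

We first round at a single scale, ignoring the existing facilities.

LEMMA 5. *Let $\rho_0>1$, $b>0$ and $M\ge1$. There is a set $\Gamma$ of at most $CM^C$ points, with $C=C(\gamma,\rho_0,b)$, that has the following property. Every set $P$ of at most $M$ points of Euclidean norm at most $b$ has a random map $Q:P\to\Gamma$ such that*

$$|Q(p)-p|\le1,\qquad\mathbb E\,\gamma(Q(p)-Q(p'))\le\rho_0\,\gamma(p-p').$$

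*If $\rho_0>\Lambda(\gamma)$, then $\Gamma$ can be chosen independently of $M$.*

*Proof.* Suppose first that $\rho_0>\Lambda(\gamma)$. Take a splitting $T_i=v_iu_i^{\mathsf T}$ with constant $\rho_0$, scaling the factors so that $\sum_i|v_i|\le1$. With $\theta$ uniform in $[0,1)$, put

$$Q(p)=\sum_i\lfloor\langle u_i,p\rangle+\theta\rfloor\,v_i.$$

Then $|Q(p)-p|\le1$, and only finitely many values can occur for $|p|\le b$. Moreover $Q(p)-Q(p')=\sum_in_iv_i$, where $n_i$ has mean $\langle u_i,p-p'\rangle$ and never has the opposite sign. Hence $\mathbb E\,\gamma(n_iv_i)=\gamma(T_i(p-p'))$. Summing over $i$ gives the claim.

For general $\rho_0>1$, take a large integer $J$ and let $\omega=dJ(M+1)$. Choose $t$ uniformly from $\{\omega^{-1},\dots,\omega^{-J}\}$. For each coordinate $k$, let $m_k(s)$ be the length of the part of $\bigcup_{p\in P}[p_k,p_k+t]$ that lies to the left of $s$. Put

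$$Q(p)_k=t\,\big\lfloor(p_k-m_k(p_k))/t\big\rfloor.$$

Then $0\le p_k-Q(p)_k\le(M+1)t$, so $|Q(p)-p|\le1$. For a pair of points with $h=\|p-p'\|_\infty$ there are three cases.

- If $h\le t$, then $Q(p)=Q(p')$.
- If $h>\omega t$, then $Q(p)-Q(p')$ differs from $p-p'$ by at most $h/J$ in each coordinate.
- If $t<h\le\omega t$, then $\|Q(p)-Q(p')\|_\infty\le h+t\le2h$. This case has probability at most $1/J$.

The expected stretch is therefore at most $1+C(\gamma)/J$, which is at most $\rho_0$ for large $J$. All values lie in $\omega^{-J}\mathbb Z^d$ and have norm at most $b+1$. □

We now combine copies of $\Gamma$ at different scales. The random choice among overlapping cubes used below follows the random partitions of [2]. If $N=1$ we can take $D=A$, so assume $N\ge2$. In the rest of this section, $C$ depends only on $\gamma$.

Let $r(x)$ be the Euclidean distance from $x$ to $A$. Whitney's decomposition [17, Ch. VI] covers $\mathbb R^d\setminus A$ by closed cubes $K_1,K_2,\dots$ with disjoint interiors. Their diameters $r_i$ satisfy $r_i\le\operatorname{dist}(K_i,A)\le4r_i$. Let $b_i\in A$ be a point nearest to $K_i$. Write $\tau K_i$ for the dilate of $K_i$ about its center, and put $K_i^*=\frac98K_i$. Then

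$$r_i/2\le r(x)\le|x-b_i|\le6r_i\qquad(x\in K_i^*).\tag{4.5}$$

Fix $0<\eta<1$. For $x\notin A$ define

$$\sigma(x)=\max_{a\ne a'\in A}\frac{r(x)\,|a-a'|}{\max(|x-a|,|x-a'|)^2}.$$

Let $\varphi(x)$ be $1+\eta\log(\sigma(x)/\eta)$, truncated to $[0,1]$. Thus $\varphi=1$ where $\sigma\ge\eta$, and $\varphi=0$ where $\sigma\le\sigma_0:=\eta e^{-1/\eta}$. A small value of $\sigma(x)$ means that the existing facilities near $x$ look like a single point.

ALGORITHM 1. *(Input: $A$, $\rho_0$, $\eta$, and $M$ if $\rho_0\le\Lambda(\gamma)$. Output: a candidate set $D$.)*

Step 0: Take $\Gamma$ from Lemma 5 with $b=6/\eta$.

Step 1: Call $K_i$ *active* if $\varphi$ is not identically zero on $K_i^*$.

Step 2: Output $D=A\cup\bigcup_{K_i\text{ active}}(b_i+\eta r_i\Gamma)$.

LEMMA 6. *There are at most $C(d,\eta)N$ active cubes.*

*Proof.* Suppose that $x\in K_i^*$ and $\sigma(x)>\sigma_0$. Let $a,a'$ attain the maximum, and put $m=\max(|x-a|,|x-a'|)$. Since $r(x)\le m$ and $|a-a'|\le2m$, we get

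$$m<2r(x)/\sigma_0,\qquad|a-a'|>\sigma_0r(x).$$

So, up to factors depending only on $\eta$, the cube $K_i$ has diameter $|a-a'|$ and lies within distance $|a-a'|$ of both points.

The well-separated pair decomposition [3] provides a list of $C(d)N$ pairs with the following property. For any $a\ne a'$ in $A$, the two points of some listed pair lie within $|a-a'|/4$ of $a$ and $a'$, respectively. The preceding statement about $K_i$ then holds for this listed pair too. By a volume comparison, each listed pair accounts for at most $C(d,\eta)$ cubes. □

*Proof of Theorem 1, parts 1 and 3.* Choose $\tau$ uniformly in $[1,9/8]$. For $x\notin A$, let $i(x)$ be the least $i$ with $x\in\tau K_i$.

Suppose that $|x-y|\le r(x)/2$. By (4.5) and a volume comparison, at most $C$ cubes $K_i^*$ contain $x$ or $y$, and their diameters are comparable to $r(x)$. Together with the definition of $\varphi$, this gives

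$$\Pr[i(x)\ne i(y)]\le C\frac{|x-y|}{r(x)},\qquad|\varphi(x)-\varphi(y)|\le C\eta\frac{|x-y|}{r(x)}.\tag{4.6}$$

Put $H(a)=a$ on $A$, and $H(x)=b_{i(x)}+\varphi(x)(x-b_{i(x)})$ elsewhere. We claim that

$$\mathbb E\,\gamma(H(x)-H(y))\le(1+C\eta)\,\gamma(x-y)\qquad(x,y\in\mathbb R^d).\tag{4.7}$$

First let $x\notin A$ and $|x-y|\le r(x)/2$. With $i=i(x)$ and $j=i(y)$,

$$H(x)-H(y)=\varphi(x)(x-y)+(\varphi(x)-\varphi(y))(y-b_j)+(1-\varphi(x))(b_i-b_j).$$

The second term has norm at most $C\eta|x-y|$. The third vanishes unless $i\ne j$ and $\sigma(x)<\eta$. In that case $|b_i-b_j|\le C\eta r(x)$, because $b_i$ and $b_j$ lie within $Cr(x)$ of $x$. Hence (4.6) gives (4.7) for such pairs.

As $x$ tends to a point $a\in A$, we have $\sigma(x)\to0$, and eventually $b_{i(x)}=a$ by (4.5). So $H=a$ on a neighborhood of $a$ that does not depend on $\tau$. Thus every point has a neighborhood in which (4.7) holds. Subdividing the segment $[x,y]$ proves (4.7) in general.

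Now let $P$ have at most $M$ points. For each active $K_i$, apply Lemma 5 to the points

$$\frac{\varphi(x)(x-b_i)}{\eta r_i},\qquad x\in P\cap K_i^*.$$

This gives a random map $Q_i$, which we take independent of $\tau$. For $x\in P\setminus A$ with $i=i(x)$ active, put

$$R(x)=b_i+\eta r_i\,Q_i\Big(\frac{\varphi(x)(x-b_i)}{\eta r_i}\Big).$$

In all other cases put $R(x)=H(x)$, which is a point of $A$. Then $R$ fixes $A$, takes values in $D$, and satisfies $|R(x)-H(x)|\le2\eta r(x)$.

Take distinct $x,y\in A\cup P$ and condition on $\tau$. If $x,y\notin A$ and $i(x)=i(y)$, the conditional expectation of $\gamma(R(x)-R(y))$ is at most $\rho_0\gamma(H(x)-H(y))$. Otherwise

$$\gamma(R(x)-R(y))\le\gamma(H(x)-H(y))+C\eta\,(r(x)+r(y)).$$

The probability of this second case, multiplied by $r(x)+r(y)$, is at most $C|x-y|$. This follows from (4.6) if $|x-y|\le r(x)/2$, and from $r(x)+r(y)\le5|x-y|$ otherwise.

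Hence (2.4) holds with the factor $\rho_0(1+C\eta)+C\eta$. Choose $\rho_0\in(\Lambda(\gamma),\rho)$ for part 1 and $\rho_0\in(1,\rho)$ for part 3. Then choose $\eta$ small. Lemmas 5 and 6 give the stated cardinalities. □

## 5. Finding hard instances by duality

The hard instances place the new facilities on a fine lattice. A solution with few sites then resembles a piecewise constant map, and the derivative of such a map consists of jumps of rank one. The cost of rank-one decompositions is known to govern such approximations in the theory of structured deformations [16]. We obtain the weights of the lattice by dualizing (1.1).

LEMMA 7. *Let $1\le\rho<\Lambda(\gamma)$. There are a finite set $Z\subset\mathbb Z^d\setminus\{0\}$ containing the unit vectors, weights $c_z>0$, and a linear function $\ell$ on $d\times d$ matrices such that*

$$W(T):=\sum_{z\in Z}c_z\gamma(Tz)$$

*satisfies $\ell(I)>\rho W(I)$, and $\ell(T)\le W(T)$ whenever $\operatorname{rank}T\le1$.*

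*Proof.* Choose $\rho'>\rho$ and $\theta<1$ with $\rho'<\theta\Lambda(\gamma)$. Choose $Z$, containing the unit vectors, so that the convex hull of the points $z/\gamma(z)$ contains $\theta B$.

For any splitting, $h(z)=\sum_i\gamma(T_iz)$ is convex and positively homogeneous. Hence $\max_{z\in Z}h(z)/\gamma(z)\ge\theta\Lambda(\gamma)>\rho'$. The vectors $(h(z)/\gamma(z))_{z\in Z}$ form a convex set, since splittings can be scaled and concatenated. Separate this set from the orthant in which all coordinates are below $\rho'$. We obtain probability weights $\mu_z$ with $\sum_z\mu_zh(z)/\gamma(z)\ge\rho'$ for all splittings.

With $c_z=\mu_z/\gamma(z)$ we have $W(I)=1$, and $\sum_iW(T_i)\ge\rho'$ for all splittings. Increase the weights slightly, so that all are positive and still $\rho W(I)<\rho'$. The function

$$W^*(T)=\inf\Big\{\sum_iW(T_i):\ T=\sum_iT_i,\ \operatorname{rank}T_i\le1\Big\}$$

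is finite and sublinear. By the Hahn–Banach theorem there is a linear $\ell\le W^*$ with $\ell(I)=W^*(I)\ge\rho'$. □

Fix these data, and let $\Omega_n=\{0,\dots,n-1\}^d$. Call $f:\mathbb Z^d\to\mathbb R^d$ a *lattice map* if $f(v+ne_k)=f(v)+e_k$ for all $v$ and $k$. Its energy is

$$\mathcal E_n(f)=n^{1-d}\sum_{v\in\Omega_n}\sum_{z\in Z}c_z\,\gamma(f(v+z)-f(v)).\tag{5.8}$$

The map $v\mapsto v/n$ has energy $W(I)$. The next theorem says that any energy below $\ell(I)$ requires many values.

THEOREM 8. *Let $\rho_1<\ell(I)$ and $\delta>0$. There is $c>0$ such that, for every $n$, every lattice map with $\mathcal E_n(f)\le\rho_1$ takes at least $c\,n^{2-(d-2)\delta}$ different values on $\Omega_n$.*

We prove this in Section 6.

*Proof of Theorem 1, part 2.* Let $m$ be a large integer and let $A=\{0,\frac1m,\dots,1\}^d$. Put $s=\max_{z\in Z}\|z\|_\infty$. For $n$ much larger than $ms$, introduce one new facility $x_v$ for each

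$$v\in V_n=\{s,\dots,n-1-s\}^d.$$

Let $a(v)=\frac1m\lfloor mv/n+\frac12\rfloor$, taken coordinatewise. This is a lattice map that sends $\Omega_n$ into $A$. A placement $x$ determines a lattice map $f_x$ by

$$f_x(v)=x_v\quad(v\in V_n),\qquad f_x(v)=a(v)\quad(v\in\Omega_n\setminus V_n).$$

Let $F(x)$ be the sum of those terms of $\mathcal E_n(f_x)$ that involve a new facility. By the choice of $s$, both $v$ and $v+z$ lie in $\Omega_n$ in each such term. Hence $F$ has the form (2.3).

The remaining terms do not depend on $x$. Such a term is nonzero only if one coordinate of $v$ is within $s$ of the boundary of $\Omega_n$ and another is within $s$ of a discontinuity of the rounding. There are $O(mn^{d-2})$ of these terms, each of size $O(n^{1-d}/m)$. Thus

$$\mathcal E_n(f_x)\le F(x)+C/n.$$

Now consider the placement $x_v=v/n$. Only $O(n^{d-1})$ terms join a new facility to an existing one, and $|a(v)-v/n|\le C/m$. Therefore

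$$\inf F\le W(I)+C/m,$$

with $C$ independent of $m$ and $n$.

Fix $m$ and $\rho_1$ with $\rho(W(I)+C/m)<\rho_1<\ell(I)$. For large $n$, every $\rho$-optimal $x$ has $\mathcal E_n(f_x)\le\rho_1$. By Theorem 8 it occupies at least $c\,n^{2-(d-2)\delta}-|A|$ sites.

Given $M$, take $n=\lfloor M^{1/d}\rfloor$ and add facilities with zero weights until there are $M$ of them. Decreasing $c$ absorbs the term $|A|$ and covers the finitely many small values of $M$. □

## 6. Counting sites by the heat flow

A lattice map with $o(n^2)$ values need not be close to a piecewise constant map in any simple sense, so we examine it at all scales. We show that low energy forces the averaged derivative to have rank at least two, at all but boundedly many scales, on a set of positive measure. Only a small part of this set can share one value.

The first step uses a barrier function along the heat flow. This technique was used by Gennaioli and Rindler [8] to prove Bouchitté's vanishing mass conjecture, and Lemma 9 is a statement of the same kind for gradients. The count of exceptional scales follows the idea of Jones's bi-Lipschitz decomposition [12]. We prove everything that we need from both.

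Let $P_t$ be convolution with the Gaussian density of covariance $2tI$, so that $\partial_tP_t=\Delta P_t$. "Periodic" means $\mathbb Z^d$-periodic, and integrals without a domain are over $[0,1)^d$.

Let $u:\mathbb R^d\to\mathbb R^d$ be Lipschitz with $u(y)-y$ periodic, and put $U_t=P_t(Du)$. For a smooth function $G$ on matrices,

$$(\partial_t-\Delta)\,G(U_t)=-\sum_{j=1}^dD^2G(U_t)[\partial_jU_t,\partial_jU_t].\tag{6.9}$$

Since $U_t$ is a gradient, the matrices $S_j=\partial_jU_t$ satisfy

$$S_je_k=S_ke_j\qquad(1\le j,k\le d).\tag{6.10}$$

LEMMA 9. *For each $\varepsilon>0$ there is a continuous, compactly supported function $\beta\ge0$ on matrices, vanishing on those of rank at most one, such that*

$$G=W+2\varepsilon|\cdot|+\beta$$

*satisfies $G(I)\ge\ell(I)$ and, for every $u$ as above,*

$$G(U_{t+s})\le P_s[G(U_t)]\qquad(s,t>0).\tag{6.11}$$

*Proof.* Put $W_\varepsilon=W+\varepsilon|\cdot|$ and $V=\max(W_\varepsilon,\ell)$. Both are convex and positively homogeneous. They agree outside the closed cone $\mathcal K=\{\ell\ge W_\varepsilon\}$, and $\mathcal K$ contains no matrix of rank one.

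Let $S=(S_1,\dots,S_d)$ satisfy (6.10), and write $|S|^2=\sum_j|S_j|^2$. There is $\kappa>0$, independent of $S$, such that

$$\sum_j\big(|S_j|^2-\langle T,S_j\rangle^2\big)\ge\kappa|S|^2\qquad(T\in\mathcal K,\ |T|=1).\tag{6.12}$$

Indeed, if the left side vanishes and $S\ne0$, then $S_j=\xi_jT$ with $\xi\ne0$. By (6.10), $\xi_jTe_k=\xi_kTe_j$, so $T$ has rank one. This is impossible, and compactness gives (6.12).

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $0<\alpha<1$ put

$$\chi(T)=\chi_0\big(\alpha\log(|T|/\sqrt d)\big),\qquad\chi(0)=0.$$

Then $\chi(I)=0$, $|D\chi|\le C\alpha/|T|$ and $|D^2\chi|\le C\alpha/|T|^2$. Define $\beta=(1-\chi)(V-W_\varepsilon)$, so that

$$G=\chi W_\varepsilon+(1-\chi)V+\varepsilon|\cdot|.$$

All assertions except (6.11) are now immediate.

Let $L_S=\sum_j\partial_{S_j}^2$, a differential operator with constant coefficients on the space of matrices. In the sense of distributions,

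$$L_SG=\chi L_SW_\varepsilon+(1-\chi)L_SV+\varepsilon L_S|\cdot|+\Big[2\sum_j\partial_{S_j}\chi\;\partial_{S_j}(W_\varepsilon-V)+(W_\varepsilon-V)L_S\chi\Big].$$

The first three terms are nonnegative by convexity. The bracket is a function that vanishes outside $\mathcal K$. Its absolute value is at most $C\alpha|S|^2/|T|$, with $C$ independent of $\alpha$. On $\mathcal K\setminus\{0\}$ the third term is at least $\varepsilon\kappa|S|^2/|T|$, by (6.12). Near the origin the bracket vanishes. For small $\alpha$ we therefore have $L_SG\ge0$ for all $S$ satisfying (6.10).

This inequality is preserved when $G$ is replaced by a mollification $\tilde G$. By (6.9), $P_{s-s'}[\tilde G(U_{t+s'})]$ is then nonincreasing in $s'\in[0,s]$. This proves (6.11) for $\tilde G$. Since $U_t$ is bounded, we may pass to the limit $\tilde G\to G$. □

*Proof of Theorem 8.* All constants below are independent of $n$ and $f$. We may assume that $n$ is large.

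*Step 1: Smoothing.* Put $\bar f(y)=f(\lfloor ny\rfloor)$. With independent $\theta_z$, uniform in $[0,1]$, define

$$u(y)=\mathbb E\,\bar f\Big(y+\frac1n\sum_{z\in Z}\theta_zz\Big).$$

Then $u$ is continuous and $u(y)-y$ is periodic. Integrating in $\theta_z$ shows that $Du\,z$ is an average of translates of $n(\bar f(\cdot+z/n)-\bar f)$. As $Z$ contains the unit vectors, $u$ is Lipschitz. We obtain

$$\int W(Du)\le\mathcal E_n(f)\le\rho_1,\qquad\int|Du|\le C,\qquad\int|u-\bar f|\le\frac Cn.\tag{6.13}$$

The first bound is Jensen's inequality. The second follows from $W\ge c|\cdot|$. For the third, $|u(y)-\bar f(y)|$ is at most the sum of $|f(v+e_k)-f(v)|$ over all $k$ and all $v$ within a bounded distance of $ny$.

Choose $\varepsilon,b>0$ so that (6.13) implies

$$\int\big(W(Du)+2\varepsilon|Du|\big)\le\ell(I)-2b.\tag{6.14}$$

Take $\beta$ and $G$ from Lemma 9. The compact set $\mathcal C=\{\beta\ge b\}$ contains only matrices of rank at least two. Hence their second largest singular values are at least some $\nu>0$.

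*Step 2: Rank two persists through all scales.* We show that there are $p,r>0$ with the following property. For any times $t_0>\dots>t_J>0$, the set

$$E_1=\big\{x\in[0,1)^d:\ \text{for each }j\le J\text{ there is }x'\text{ with }|x'-x|\le r\sqrt{t_j},\ U_{t_j}(x')\in\mathcal C\big\}$$

has measure at least $3p$.

Put $t_{J+1}=0$ and $U_0=Du$. Let $X_0$ be uniform on the torus $\mathbb R^d/\mathbb Z^d$. Obtain $X_{j+1}$ from $X_j$ by adding an independent Gaussian vector of covariance $2(t_j-t_{j+1})I$. Then $Y_j=U_{t_j}(X_j)$ is a martingale.

By (6.11), $G(Y_0),\dots,G(Y_J)$ is a submartingale. Since $U_t\to I$ uniformly as $t\to\infty$, (6.11) also gives $\mathbb E\,G(Y_0)\ge G(I)\ge\ell(I)$.

Let $\tau$ be the first $j\le J$ with $Y_j\notin\mathcal C$, and put $\tau=J$ if there is none. Optional stopping gives $\mathbb E\,G(Y_\tau)\ge\ell(I)$. Convexity and (6.14) give

$$\mathbb E\,\big(W(Y_\tau)+2\varepsilon|Y_\tau|\big)\le\ell(I)-2b.$$

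Hence $\mathbb E\,\beta(Y_\tau)\ge2b$. The event that $Y_j\in\mathcal C$ for all $j\le J$ therefore has probability at least $4p:=b/\max\beta$.

Choose $r$ so that a Gaussian vector of covariance $2I$ has norm greater than $r$ with probability at most $p$. The endpoint $X_{J+1}$ is uniform and independent of the increments. Given $X_{J+1}=x\notin E_1$, the event just considered thus has probability at most $p$. It follows that $E_1$ has measure at least $3p$.

*Step 3: Pointwise bounds.* Let $E_2$ be the set of $x\in[0,1)^d$ such that $|u(x)-\bar f(x)|\le L/n$ and the average of $|Du|$ over every ball centered at $x$ is at most $L$. By (6.13), Markov's inequality and the Hardy–Littlewood maximal inequality, we can fix $L$ so that $E_2$ has measure at least $1-p$.

A convolution is bounded by the maximal function times the integral of a radially decreasing majorant of the kernel [17, Ch. III]. Applying this to shifted derivatives of the Gaussian gives

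$$|\nabla^mU_t(y)|\le C(a,m)\,L\,t^{-m/2}\qquad(x\in E_2,\ |y-x|\le a\sqrt t,\ m\ge0).\tag{6.15}$$

The entries of $\partial_tP_tu$ are sums of first derivatives of $U_t$. Integrating in $t$, we get

$$|P_tu(x)-u(x)|\le C_0L\sqrt t\qquad(x\in E_2).\tag{6.16}$$

We now choose the scales. Fix $q\ge2$ with $q^\delta\ge3\sqrt d$, and put

$$\eta=\frac{\nu}{24q},\qquad\sigma=\min\Big(\frac1r,\frac{\eta}{C_0L}\Big),\qquad s_j=\sqrt d\,q^{-j}.$$

Let $J$ be the largest integer with $L/n\le\eta s_J$. In Step 2 we use the times $t_j=(\sigma s_j)^2$, $0\le j\le J$.

*Step 4: Few scales are exceptional.* Call $j\in\{0,\dots,J\}$ *exceptional* for $x$ if $|\nabla U_{t_j}(y)|>\eta/s_j$ for some $y$ with $|y-x|\le s_j$.

The Hessian of $(1+|T|^2)^{1/2}$ is at least $(1+|T|^2)^{-3/2}$ times the identity. Integrating (6.9) for this function gives

$$\int_0^\infty\!\!\int\Theta\,dy\,dt\le1+\int|Du|\le C,\qquad\Theta:=\frac{|\nabla U_t|^2}{(1+|U_t|^2)^{3/2}}.\tag{6.17}$$

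Suppose that $j$ is exceptional for $x\in E_2$. On the region $|y-x|\le2s_j$, $t_j\le t\le2t_j$, the bounds (6.15) give

$$|U_t|\le C,\qquad|\nabla^2U_t|\le Cs_j^{-2},\qquad|\partial_t\nabla U_t|\le Cs_j^{-3}.$$

Hence $|\nabla U_t|\ge\eta/(2s_j)$ on a part of this region of measure at least $cs_j^{d+2}$. The integral of $\Theta$ over the region is therefore at least $cs_j^d$. Integrating over $x$ and using periodicity, we find

$$\operatorname{meas}\{x\in E_2:\ j\text{ is exceptional for }x\}\le C\int_{t_j}^{2t_j}\!\!\int\Theta\,dy\,dt.$$

The intervals $[t_j,2t_j]$ are disjoint, so by (6.17) the sum over $j$ is bounded. We can thus fix $k$ so that the points of $E_2$ with more than $k$ exceptional indices have measure at most $p$. Let $E$ be $E_1\cap E_2$ with these points removed. Its measure is at least $p$.

*Step 5: Each value is taken on a small part of $E$.* Let $K\subset E$ be a nonempty set on which $\bar f$ is constant. Suppose that $\operatorname{diam}K\le s_j$, where $0\le j\le J$. We partition $K$ into pieces of diameter at most $s_{j+1}$. Put $a=q^{1+\delta}$, so that $a\ge3\sqrt d\,q$.

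*Case 1: $j$ is exceptional for every point of $K$.* A cubic grid partitions $K$ into at most $a^d$ such pieces.

*Case 2: $j$ is not exceptional for some $x\in K$.* Since $x\in E_1$ and $r\sqrt{t_j}\le s_j$, the function $U_{t_j}$ takes a value $T\in\mathcal C$ in the ball of radius $s_j$ about $x$. Throughout this ball, $|U_{t_j}-T|\le2\eta$. For $y\in K$, the equality $\bar f(y)=\bar f(x)$ and (6.16) give

$$\begin{aligned}|T(y-x)|&\le|P_{t_j}u(y)-P_{t_j}u(x)|+2\eta s_j\\&\le\frac{2L}n+2C_0L\sigma s_j+2\eta s_j\le6\eta s_j=\frac{\nu s_{j+1}}4.\end{aligned}$$

So the projection of $K$ onto the span of the two leading right singular vectors of $T$ has diameter at most $s_{j+1}/2$. Take a grid with cells of diameter at most $s_{j+1}/2$ in the remaining $d-2$ directions. It partitions $K$ into at most $a^{d-2}$ pieces of diameter at most $s_{j+1}$. For $d=2$ there is just one piece.

Start with a whole level set of $\bar f$ in $E$, which has diameter at most $s_0$. Partition it successively for $j=0,\dots,J$. Along any chain of nested nonempty pieces, Case 1 occurs at most $k$ times, because a point of the last piece has at most $k$ exceptional indices. Since $q^J\le Cn$, the number of final pieces is at most

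$$a^{2k+(d-2)(J+1)}\le C\,n^{(d-2)(1+\delta)}.$$

Each of them has diameter at most $s_{J+1}<L/(\eta n)$. The level set therefore has measure at most $C\,n^{-2+(d-2)\delta}$.

As $E$ has measure at least $p$, the function $\bar f$ takes at least $c\,n^{2-(d-2)\delta}$ values on $[0,1)^d$. These are the values of $f$ on $\Omega_n$. □

## 7. Conclusion and future research topics

For unconstrained problems with one gauge and interacting facilities, the accuracy attainable by a candidate set independent of $M$ is governed by the single number $\Lambda(\gamma)$. Above it, linearly many sites serve all nondecreasing quasiconcave objectives. Below it, Weber problems already force the number of sites to grow with $M$, linearly so in the plane. In particular, the rectilinear grid theorem extends with arbitrarily small error only to direct sums of one-dimensional gauges.

Several questions remain open. We have not decided the boundary case $\rho=\Lambda(\gamma)>1$. Below the threshold, the exponents of $M$ in parts 2 and 3 of Theorem 1 do not match. The constant in part 1, as constructed here, grows exponentially in $1/(\rho-\Lambda(\gamma))$, and a smaller one would be needed for computation.

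It would also be of interest to find the thresholds for restricted interaction graphs, for a small fixed number of existing facilities, and for models with several gauges, forbidden regions or barriers.
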